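# Asymptotically optimal majority rules for all setwise Kemeny voting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the 3/4-majority rule of Betzler et al., a candidate whose duels are all decided by a 3/4 majority splits every Kemeny median according to those duels. Phung and Hamel obtained a 5/6-majority rule for the 3-wise Kemeny scheme, under additional hypotheses on the median. We prove that for every $k\ge2$ the $k$-wise scheme satisfies the $(1-\frac1{4k})$-majority rule, with no hypothesis on the median or on the number of candidates. For $k\ge 8$, we show that $4k$ cannot be replaced by $4k-26$. The optimal threshold is therefore $1-\frac1{4k}-O(k^{-2})$. Likewise, the optimal threshold for the Extended Condorcet criterion is $1-\frac1{2k}-O(k^{-2})$. Finally, with $n$ candidates, a majority of $1-\frac1{8n}$ in one duel determines the order of that pair in every $k$-wise median, and the order $1/n$ is optimal for each fixed $k$.

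## 1 Introduction

An election consists of a finite set $C$ of candidates and a nonempty finite multiset $V$ of votes. Each vote is a ranking, that is, a strict total order on $C$. We write $x>y$ when $x$ precedes $y$, and $x\ge_s y$ when this happens in at least $s|V|$ votes. The Kemeny problem [6] asks for the rankings closest to $V$ in the Kendall-tau distance. Its $k$-wise version, due to Gilbert, Portoleau and Spanjaard [5], compares the winners of all sets of at most $k$ candidates. These problems are NP-hard (see [5]), so it is useful to know when the duels alone force a decomposition of the medians.

For $k=2$, two such results are the Extended Condorcet criterion of Truchon [13] and the 3/4-majority rule of Betzler, Bredereck and Niedermeier [3]. For $k=3$, the 3/4-majority rule fails in some elections with six candidates [10].

The work closest to ours is that of Phung and Hamel [9]. They prove a 5/6-majority rule for $k=3$ which assumes that the median already places one side of the non-dirty candidate correctly, and that enough candidates follow it. They also prove a 3-wise Extended Condorcet criterion under a restriction on the sizes of the two parts, and they suggest that higher setwise schemes should have similar properties.

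We establish both properties for every $k$ without such restrictions. We also determine their optimal thresholds up to an error $O(k^{-2})$.

### 1.1 The $k$-wise Kemeny rule and its thresholds

Let $\Delta^j(R)$ be the family of subsets of $R$ with at most $j$ elements, and let $\mathrm{top}_S(r)$ be the first element of $S$ in a ranking $r$. For $k\ge2$, a *$k$-wise median* is a ranking $r$ which minimizes
$$d^k_{KT}(r,V)=\sum_{v\in V}\bigl|\{S\in\Delta^k(C): S\ne\varnothing,\ \mathrm{top}_S(r)\ne\mathrm{top}_S(v)\}\bigr|.$$
More general distances of this type are studied in [1, 2]. Space reduction techniques that use finer information than a single threshold are developed in [5, 8, 10, 11].

Let $s>1/2$. A candidate $x$ is *non-dirty* for the threshold $s$ if every other candidate $z$ satisfies $z\ge_s x$ or $x\ge_s z$. The *$s$-majority rule* holds if, for every such $x$, every median ranks the candidates of the first kind before $x$ and those of the second kind after $x$.

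Let $\alpha\in[0,1]$. The *$\alpha$-Extended Condorcet criterion* holds if every median ranks $I$ before $J$ whenever $C=I\cup J$ is a partition with $z\ge_\alpha y$ for all $z\in I$, $y\in J$.

Both properties persist when the threshold increases. Let $s_k$ and $\alpha_k$ be the infima of the thresholds for which they hold, respectively, for the $k$-wise medians of all elections.

### 1.2 Main result

Theorems 4, 6 and 7 together give, for every $k\ge2$,
$$\max(2k,\,4k-26)\le\frac1{1-s_k}\le4k,\qquad \max(k,\,2k-13)\le\frac1{1-\alpha_k}\le2k. \tag{1.1}$$

As in [3, 9], the positive results are proved by improving a ranking that violates the conclusion. The new ingredient is Lemma 5, which shows that a $k$-wise median also agrees well with the voters on sets of at most $k-1$ candidates. The counterexamples rest on an inequality between two arbitrary rankings (Lemma 8). It controls all medians of our elections without computing them.

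We do not determine the thresholds exactly. In particular, for $k=2$ our upper bounds are weaker than the known values $s_2=3/4$ and $\alpha_2=1/2$.

### 1.3 Summary

The following table compares our results with those of [9]. Here $n=|C|$, and statements of [9] are numbered as in its arXiv version.

| Criterion | Phung–Hamel [9], $k=3$ | This paper |
|---|---|---|
| Majority rule | $5/6$, with hypotheses on the median (Theorems 29, 30) | $1-\frac1{4k}$, all $k$, no such hypotheses (Theorem 6) |
| Extended Condorcet criterion | $3/4$, if $2\lvert I\rvert\le\lvert J\rvert+4$ (Theorem 15) | $1-\frac1{2k}$, all $k$, all partitions (Theorem 4) |
| Extended Always theorem | above $1-\frac1{n^2-3n+4}$ (Theorem 21) | $1-\frac1{8n}$, all $k$ (Theorem 9) |
| Condorcet criterion | above $\frac{3n-5}{4n-6}$ (Theorem 8) | above $\frac{2n-3}{3n-4}$ for $k=3$, optimal (Proposition 12) |

In addition, Proposition 11 contains both conditional 5/6-majority rules of [9].

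## 2 Preliminaries

We abbreviate $S\cup\{x\}$ to $S+x$. For $z\in S$, let $p_S(z)$ be the proportion of votes in which $z$ is first in $S$. This quantity cannot increase when $S$ grows. The $k$-wise medians are exactly the rankings that maximize the score
$$W(r)=\sum_{\varnothing\ne S\in\Delta^k(C)}p_S(\mathrm{top}_S(r)).$$

Our first lemma underlies the dynamic programming algorithm of [5] and is also used in [9].

**Lemma 1.** *Every final segment of a $k$-wise median is a $k$-wise median of the election restricted to the candidates of that segment.*

*Proof.* Reordering the segment changes the winner only of sets contained in it. ∎

**Lemma 2.** *Let $\varphi$ be a real function on the subsets of a finite set $R$, nonincreasing under inclusion. Then the mean of $\varphi$ on $\Delta^j(R)$ is nonincreasing in $j$.*

*Proof.* Deleting a random element from a uniform $(t+1)$-set gives a uniform $t$-set. Hence the mean of $\varphi$ on $t$-sets is nonincreasing in $t$, and the claim follows. ∎

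For disjoint sets $I,J$, let $\mathcal T(I,J)$ be the family of sets in $\Delta^{k-1}(I\cup J)$ that meet $I$.

**Lemma 3.** *Consider rankings $r\colon y>I>J$ and $r^*\colon I>y>J$, where $I,J$ are ordered sets. Then*
$$W(r^*)-W(r)\ge\sum_{T\in\mathcal T(I,J)}\bigl(p_T(\mathrm{top}_T(r))-2p_{T+y}(y)\bigr).$$

*Proof.* The sets whose winner changes are the sets $T+y$ with $T\in\mathcal T(I,J)$. The winner changes from $y$ to $z=\mathrm{top}_T(r)$. A vote in which $z$ is first in $T$ has $z$ or $y$ first in $T+y$. Thus $p_{T+y}(z)\ge p_T(z)-p_{T+y}(y)$. ∎

## 3 The $k$-wise Extended Condorcet criterion

**Theorem 4.** *Let $k\ge2$. Let $C=I\cup J$ be a partition such that $z\ge_{1-1/(2k)}y$ for all $z\in I$ and $y\in J$. Then every $k$-wise median ranks $I$ before $J$.*

In particular, the winner belongs to $I$ when $I\neq\varnothing$, which is a $k$-wise Smith criterion. We first prove the key estimate.

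**Lemma 5.** *Let $r\colon I>J$ be a $k$-wise median, where $I\ne\varnothing$ and $J$ may be empty. Suppose that $z\ge_{1-1/k}y$ for all $z\in I$ and $y\in J$. Then*
$$\sum_{T\in\mathcal T(I,J)}\Bigl(p_T(\mathrm{top}_T(r))-\frac1k\Bigr)>0.$$

*Proof.* Write $r\colon z_\ell>\dots>z_1>J$. Let $R_i$ be the set of candidates after $z_i$, and define
$$a_i=\sum_{U\in\Delta^{k-1}(R_i)}\Bigl(p_{U+z_i}(z_i)-\frac1k\Bigr),\qquad b_i=\sum_{U\in\Delta^{k-2}(R_i)}\Bigl(p_{U+z_i}(z_i)-\frac1k\Bigr).$$
We must show that $\sum_i b_i>0$. We first claim that
$$A_t:=a_1+\dots+a_t>0\qquad(1\le t\le\ell). \tag{3.1}$$

By Lemma 1, the ranking $z_t>\dots>z_1>J$ is a median of the restricted election. Compare it with the ranking obtained by reordering $I_t=\{z_1,\dots,z_t\}$ uniformly at random. Sets contained in $J$ are unaffected.

Let $S$ have $u\ge1$ elements in $I_t$ and $j$ elements in $J$, with $u+j\le k$. Each $y\in S\cap J$ has $p_S(y)\le1/k$ by hypothesis. The expected contribution of $S$ to the score is therefore
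$$\frac1u\sum_{z\in S\cap I_t}p_S(z)\ge\frac{1-j/k}{u}\ge\frac1k.$$
For singletons it is $1>1/k$. The median scores at least as much as the random ranking does on average, which proves (3.1).

Next, Lemma 2 gives
$$b_i\ge\theta_i a_i,\qquad\text{where }\ \theta_i=\frac{|\Delta^{k-2}(R_i)|}{|\Delta^{k-1}(R_i)|}>0.$$
The sequence $(\theta_i)$ is nonincreasing. Indeed, with $m=|R_i|$,
$$\frac1{\theta_i}-1=\binom m{k-1}\Big/\sum_{j\le k-2}\binom mj.$$
This vanishes for $m<k-1$. It increases for $m\ge k-1$, because each ratio $\binom mj/\binom m{k-1}$ with $j\le k-2$ decreases.

Summation by parts and (3.1) now yield
$$\sum_{i=1}^{\ell} b_i\ge\sum_{i=1}^{\ell}\theta_i a_i=\theta_\ell A_\ell+\sum_{t<\ell}(\theta_t-\theta_{t+1})A_t>0.\qquad∎$$

*Proof of Theorem 4.* Assume that a median ranks some element of $J$ before some element of $I$. Let $z$ be its last element of $I$, and let $y$ be the last element of $J$ before $z$. The final segment starting at $y$ has the form
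$$r\colon y>I'>J',\qquad \varnothing\ne I'\subset I,\quad J'\subset J.$$
By Lemma 1, both $r$ and $I'>J'$ are medians of the corresponding restricted elections.

Every $T\in\mathcal T(I',J')$ meets $I$, so $p_{T+y}(y)\le\frac1{2k}$. For $r^*\colon I'>y>J'$, Lemmas 3 and 5 give
$$W(r^*)-W(r)\ge\sum_{T\in\mathcal T(I',J')}\Bigl(p_T(\mathrm{top}_T(r))-\frac1k\Bigr)>0.$$
This contradicts the optimality of $r$. ∎

## 4 The $(1-\frac1{4k})$-majority rule for the $k$-wise Kemeny voting scheme

**Theorem 6.** *Let $k\ge2$ and $s\ge1-\frac1{4k}$. Let $x$ be a non-dirty candidate for the threshold $s$ in an arbitrary election, and let*
$$I=\{z\ne x: z\ge_s x\},\qquad J=\{y\ne x: x\ge_s y\}.$$
*Then every $k$-wise median has the form $I>x>J$.*

The table below shows this threshold, together with the lower bound on $s_k$ proved in the next section.

| $k$ | 3 | 4 | 10 | 50 | 100 |
|---|---|---|---|---|---|
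| $1-\frac1{4k}$ | 0.9167 | 0.9375 | 0.975 | 0.995 | 0.9975 |
| lower bound | 0.8333 | 0.875 | 0.95 | 0.9942 | 0.9973 |

*Proof.* For $z\in I$ and $y\in J$, we have $z>x>y$ in a proportion at least $2s-1\ge1-\frac1{2k}$ of the votes. Theorem 4 therefore applies to both partitions $(I+x,\,J)$ and $(I,\,J+x)$. ∎

## 5 Optimality

**Theorem 7.** *Suppose that one of the following holds:*

1. *$k\ge2$ and $\varepsilon$ is a rational number with $\frac1{2k}<\varepsilon<\frac12$;*
2. *$k\ge8$ and $\varepsilon=\frac1{4k-26}$.*

*Then for every sufficiently large $n$ there is an election on $I\cup\{x,y\}$, with $|I|=n$, in which $z\ge_{1-\varepsilon}x\ge_{1-\varepsilon}y$ for all $z\in I$, but no $k$-wise median ranks $y$ last.*

In such an election the $(1-\varepsilon)$-majority rule fails. So does the $(1-2\varepsilon)$-Extended Condorcet criterion, for the partition $(I+x,\{y\})$. This gives the lower bounds in (1.1).

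The idea in case 2 is that the few voters who favor $y$ also impose their order on $I$. The first candidates in that order are unpopular with the other voters, and this allows $y$ to overtake them.

### 5.1 An inequality for two rankings

Throughout Section 5, $k$ is fixed and $n\to\infty$. Let $I=\{z_1,\dots,z_n\}$ and
$$\sigma\colon z_1>\dots>z_n,\qquad h(z_i)=(1-i/n)^{k-1}.$$
Let $\pi$ be any ranking of $I$. All terms $o(1)$ below are uniform in $\pi$.

Draw $c_1,\dots,c_k$ independently and uniformly from $I$. They are distinct with probability $1-o(1)$. Let $X$ and $Y$ be the first of them in $\sigma$ and in $\pi$, respectively. Define $X'$ and $Y'$ in the same way from $c_1,\dots,c_{k-1}$. Put
$$\Gamma=h(X)-h(Y)\in[0,1],\qquad D=\mathbb E\,\Gamma,\qquad D'=\mathbb E[h(X')-h(Y')].$$
Comparing sums with integrals gives, for $t\ge1$,
$$\mathbb E\,h(c_1)^t\le\frac1{t(k-1)+1},\qquad \mathbb E\,h(X)=\frac{k}{2k-1}+o(1),\qquad \mathbb E\,h(X')=\frac12+o(1). \tag{5.1}$$

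**Lemma 8.** *We have $\ \mathbb P(X\ne Y)\ge\frac{2k-1}{k}\,D-o(1)$.*

For $k=2$, this is a weak form of Daniels' inequality between the Kendall and Spearman coefficients [4].

*Proof.* Say that a candidate *dominates* another if it strictly precedes it in both $\sigma$ and $\pi$. Let $e(z)$ be the proportion of $I$ dominated by $z$, and let $f(z)$ be the proportion of $I$ that does not dominate $z$. Then $e(z)\le f(z)$. Set
$$M=\mathbb E\bigl[e(c_1)^{k-1}f(c_1)^{k-1}\bigr].$$

Let $A$ be the event that $c_1$ dominates $c_2,\dots,c_k$. By symmetry, $\mathbb P(X=Y)=k\,\mathbb P(A)+o(1)$. Draw further independent uniform candidates $t_1,\dots,t_{k-1}$. The probability that $A$ holds and no $t_j$ dominates $c_1$ is exactly $M$.

Suppose instead that $A$ holds and some $t_j$ dominates $c_1$. Choose such a $t_j$ that comes first in $\sigma$. By transitivity, the following event $A_j$ occurs: $t_j$ dominates all of $c_1,\dots,c_k$, and no $t_i$ with $i\ne j$ dominates $t_j$. We have
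$$\mathbb P(A_j)=\mathbb E\bigl[e(c_1)^{k}f(c_1)^{k-2}\bigr]\le M.$$
The event $A_j$ is symmetric in $c_1,\dots,c_k$, and at most one of these samples dominates all the others. Hence $\mathbb P(A\cap A_j)\le M/k$. It follows that $\mathbb P(A)\le M+(k-1)M/k$, and so
$$\mathbb P(X=Y)\le(2k-1)M+o(1). \tag{5.2}$$

To bound $M$, let $g(z)$ be the proportion of $I$ that equals $z$ or follows $z$ in $\pi$. Let $b(z)$ be the proportion that precedes $z$ in $\pi$ and follows it in $\sigma$. Then
$$f=g+b,\qquad e\le g,\qquad h=(e+b)^{k-1}.$$
Thus $ef=eg+eb\le g(e+b)$, and
$$M\le\mathbb E\bigl[h(c_1)g(c_1)^{k-1}\bigr]=\mathbb E\bigl[h(c_1)\mathbf 1_{Y=c_1}\bigr]=\frac1k\,\mathbb E\,h(Y)+o(1).$$
By (5.1), $\mathbb E\,h(Y)=\frac k{2k-1}-D+o(1)$. Substituting into (5.2) gives $\mathbb P(X=Y)\le1-\frac{2k-1}kD+o(1)$. ∎

### 5.2 The counterexamples

*Proof of Theorem 7.* Define positive rational weights on $I$ by $w=1$ in case 1 and $w=1-h$ in case 2. Let $v$ be the Plackett–Luce random ranking of $I$ with these weights [7, 12]. It is built from the top, by choosing each time a remaining candidate with probability proportional to its weight. A candidate $z\in S$ is then first in $S$ with probability $w(z)/\sum_{c\in S}w(c)$.

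Consider the following profile.

| Vote | Proportion |
|---|---|
| $y>\sigma>x$ | $\varepsilon$ |
| $x>y>\sigma$ | $\varepsilon$ |
| $v>x>y$, distributed according to the law of $v$ | $1-2\varepsilon$ |

All proportions are rational, so a finite multiset of votes realizes them. Clearly $z\ge_{1-\varepsilon}x\ge_{1-\varepsilon}y$ for all $z\in I$. Put
$$\lambda=\frac{2\varepsilon}{1-2\varepsilon}.$$
Assume that, for arbitrarily large $n$, some median $r$ ranks $y$ last. Let $\pi$ be the restriction of $r$ to $I$.

**Step 1: moving $y$ to the top.** Let $T\subset I$ have $k-1$ elements. When $y$ is moved to the top of $r$, the contribution of $T+y$ changes from $(1-2\varepsilon)\,w(\mathrm{top}_T(\pi))/\sum_{c\in T}w(c)$ to $2\varepsilon$. Only $O(n^{k-2})$ other sets contain $y$. The score cannot increase, so dividing by $(1-2\varepsilon)\binom n{k-1}$ gives
$$\lambda\le Q+o(1),\qquad Q=\mathbb E\,\frac{w(Y')}{w(c_1)+\dots+w(c_{k-1})}. \tag{5.3}$$

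In case 1 we have $Q=\frac1{k-1}<\lambda$, a contradiction. From now on we are in case 2, where $\lambda=\frac1{2k-14}$.

**Step 2: comparing $r$ with $\sigma>x>y$.** For $z\in S\subset I$,
$$p_S(z)=2\varepsilon\,\mathbf 1_{z=\mathrm{top}_S(\sigma)}+(1-2\varepsilon)\frac{w(z)}{\sum_{c\in S}w(c)}.$$
All but $O(n^{k-1})$ of the sets counted by $W$ are $k$-subsets of $I$. Let $H=h(c_1)+\dots+h(c_k)$. Then the samples have total weight $k-H$, and $w(Y)-w(X)=\Gamma$. The inequality $W(r)\ge W(\sigma>x>y)$ therefore gives
$$\lambda\,\mathbb P(X\ne Y)\le\mathbb E\,\frac{\Gamma}{k-H}+o(1). \tag{5.4}$$

**Step 3: auxiliary estimates.** By (5.1) and independence, $\mathbb EH\le1$ and
$$\mathbb EH^2\le\frac k{2k-1}+\frac{k-1}k\le\frac32,\qquad \mathbb EH^3\le\frac k{3k-2}+\frac{3(k-1)}{2k-1}+1\le3.$$
The same bounds hold for $H'=H-h(c_k)$.

For real numbers $0\le a<t$ and $0\le u\le\min(1,t-a)$, we have
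$$\frac u{t-a}=\frac ut+\frac{ua}{t^2}+\frac{ua^2}{t^3}+\frac{a^3}{t^3}\cdot\frac u{t-a}\le\frac ut+\frac{ua}{t^2}+\frac{a^2+a^3}{t^3}. \tag{5.5}$$

If $Y\ne c_k$ then $Y'=Y$. By symmetry, $\mathbb E\,h(Y')\ge(1-\frac1k)\,\mathbb E\,h(Y)-o(1)$. Together with (5.1), this gives
$$D'\le\frac12-\frac{k-1}k\Bigl(\frac k{2k-1}-D\Bigr)+o(1)\le D+\frac1{4k-2}+o(1). \tag{5.6}$$

Finally, consider $\Gamma H=\sum_i\Gamma\,h(c_i)$. When the samples are distinct, the terms with $c_i\in\{X,Y\}$ sum to at most $2\Gamma$. For any other index $i$, the value of $\Gamma$ equals the value $\Gamma_i$ computed after deleting $c_i$. The variable $\Gamma_i$ is nonnegative, is independent of $c_i$, and has mean $D'$. Since $\mathbb E\,h(c_i)\le1/k$, we obtain
$$\mathbb E[\Gamma H]\le2D+D'+o(1)\le3D+\frac1{2k}+o(1). \tag{5.7}$$

**Step 4: $D$ is small.** We have $\Gamma\le w(Y)\le k-H$, so (5.5) applies with $(u,a,t)=(\Gamma,H,k)$. By (5.7) and the moment bounds,
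$$\mathbb E\,\frac\Gamma{k-H}\le\frac Dk+\frac{3D}{k^2}+\frac5{k^3}+o(1).$$
On the other hand, $\lambda(2k-1)=1+\frac{13}{2k-14}\ge1+\frac{13}{2k}$. Lemma 8 thus gives
$$\lambda\,\mathbb P(X\ne Y)\ge\frac Dk+\frac{13D}{2k^2}-o(1).$$
Inserting both estimates into (5.4), we find
$$D\le\frac{10}{7k}+o(1). \tag{5.8}$$

**Step 5: conclusion.** Let $j=k-1\ge7$. By (5.1), (5.6) and (5.8),
$$\mathbb E\,w(Y')=\frac12+D'+o(1)\le\frac12+\frac1{4j}+\frac{10}{7j}+o(1).$$
Apply (5.5) with $(u,a,t)=(w(Y'),H',j)$, and use $\mathbb E[w(Y')H']\le1$. Since $\frac14+\frac{10}7+1<3$, we get
$$Q\le\frac1{2j}+\frac3{j^2}+\frac9{2j^3}+o(1).$$
However,
$$\lambda=\frac1{2j}\cdot\frac1{1-6/j}>\frac1{2j}+\frac3{j^2}+\frac{18}{j^3}.$$
This contradicts (5.3) for large $n$. ∎

**Question.** By (1.1), the sequence $4k-\frac1{1-s_k}$ stays in $[0,26]$. Does it converge, and if so, to what limit?

## 6 An extension of the Always theorem for the $k$-wise Kemeny rule

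A unanimous preference is respected by every $k$-wise median [5]. For $k=3$, [9, Theorem 21] tolerates a proportion of dissenting votes of order $1/n^2$. Lemma 5 raises this to order $1/n$, uniformly in $k$.

**Theorem 9.** *Let $k\ge2$. If $x\ge_{1-1/(8n)}y$ in an election with $n$ candidates, then $x>y$ in every $k$-wise median.*

For $k=3$, this improves the threshold of [9] as soon as $n\ge11$.

*Proof.* Assume that $y>x$ in a median $r$. The hypothesis persists when other candidates are deleted. By Lemma 1, we may therefore suppose that $r\colon y>K>x>L$. We may also suppose that $k\le n$, since all $k\ge n$ give the same score. Put
$$\varepsilon=\frac1{8n},\qquad R=K\cup L,\qquad a=|\Delta^{k-2}(R)|,\qquad b=|\Delta^{k-1}(R)|,\qquad \varphi(T)=p_{T+y}(y).$$

Moving $y$ to the end cannot increase the score. Lemmas 3 and 5, with $I=R+x$ and $J=\varnothing$, together with $\varphi(\varnothing)=1$, show that the mean of $\varphi$ on $\Delta^{k-1}(R+x)$ exceeds $\frac1{2k}$.

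This family is the disjoint union of $\Delta^{k-1}(R)$ and $\{T+x:T\in\Delta^{k-2}(R)\}$. By Lemma 2 and the monotonicity of $\varphi$, the mean on each part is at most the mean on $\Delta^{k-2}(R)$. Hence
$$\sum_{T\in\Delta^{k-2}(R)}\varphi(T)>\frac a{2k}. \tag{6.1}$$

Let $r^*\colon x>K>y>L$. Two kinds of sets contribute to $W(r^*)-W(r)$.

**Case 1:** the sets $S=T+x+y$ with $T\in\Delta^{k-2}(R)$. Here $p_S(y)\le\varepsilon$ and $p_S(x)\ge\varphi(T)-\varepsilon$. By (6.1), these sets contribute more than $\frac a{2k}-2\varepsilon a$ in total.

**Case 2:** the pairs of sets $T+x$, $T+y$, where $T\in\Delta^{k-1}(R)$ meets $K$. With $z=\mathrm{top}_T(r)$, such a pair contributes
$$\bigl(p_{T+x}(x)-p_{T+y}(y)\bigr)+\bigl(p_{T+y}(z)-p_{T+x}(z)\bigr).$$
A vote with $x>y$ contributes nonnegatively to each bracket, so each bracket is at least $-\varepsilon$. These pairs contribute at least $-2\varepsilon b$ in total.

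Finally, $b-a=\binom{n-2}{k-1}\le a\,\frac{n-k}{k-1}$. Since $2\le k\le n$, it follows that
$$a+b\le a\,\frac{n+k-2}{k-1}\le\frac{2na}k.$$
Thus $W(r^*)-W(r)>\frac a{2k}-\frac{4\varepsilon na}k=0$, a contradiction. ∎

The order $1/n$ cannot be improved.

**Proposition 10.** *Fix $k\ge2$. For every sufficiently large $n$, there is an election with $n$ candidates in which $x\ge_{1-k/n}y$, but $y>x$ in every $k$-wise median.*

*Proof.* Let $\varepsilon=k/n$ and $R=C\setminus\{x,y\}$. A proportion $1-\varepsilon$ of the votes order $R+x$ uniformly and put $y$ immediately after $x$. The other votes are $y>R>x$, with $R$ ordered uniformly.

For $z\in T\subset R$ with $|T|=j$, the numbers $p_T(z)$, $p_{T+x}(z)$ and $p_{T+y}(z)$ do not depend on $z$, and
$$p_{T+y}(y)-p_{T+y}(z)=\varepsilon,\qquad p_{T+x}(x)-p_{T+x}(z)=-\varepsilon/j.$$

Let $r$ be any ranking with $x>y$, and let $r^*\colon y>R>x$. If $y$ wins $T+y$ in $r$, then $x$ wins $T+x$. Hence, for $1\le j\le k-1$, the ranking $r^*$ gains at least $\varepsilon/j$ over $r$ on the two sets $T+x$ and $T+y$ together. For $0\le j\le k-2$, the set $T+x+y$ contributes only $\frac{1-\varepsilon}{j+1}$ to $W(r)$. Therefore
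$$W(r^*)-W(r)\ge\frac{\varepsilon}{k-1}\binom{n-2}{k-1}-\sum_{j=0}^{k-2}\frac1{j+1}\binom{n-2}j=\frac1{k-1}\binom{n-2}{k-2}\Bigl(\frac1{k-1}-o(1)\Bigr),$$
which is positive for large $n$. ∎

## 7 Remarks on the 3-wise Kemeny voting scheme

When one side of the non-dirty candidate is known to be correctly placed, as assumed in [9], lower thresholds can suffice. The next result uses the exchange from the proof of [9, Theorem 29], with sharper estimates.

**Proposition 11.** *Let $x$ be non-dirty for a threshold $s\in[4/5,1]$, and let $I=\{z\neq x: z\ge_s x\}$. Let $r$ be a 3-wise median that ranks $I$ before $x$, and let $B$ be the set of candidates after $x$ in $r$. Suppose that*
$$(1-s)|I|\le(5s-4)|B|+6s-4.$$
*Then $x>y$ in $r$ whenever $x\ge_s y$.*

For $s=5/6$ the condition reads $|I|\le|B|+6$. This is implied by the condition $|I|(|I|-4)\le3|B|$ of [9, Theorem 29]. If $|B|\ge\lambda|I|$ with $\lambda>0$, our condition holds for $s\ge\frac{4\lambda+1}{5\lambda+1}$, whereas [9, Theorem 30] requires $s\ge\frac{5\lambda+1}{6\lambda+1}$.

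*Proof.* Otherwise, let $y$ be the last candidate before $x$ with $x\ge_s y$. Then $r\colon A>y>L>x>B$ with $L\subset I$. Move $y$ immediately after $x$, and put $\varepsilon=1-s$. For distinct $z,z'\in L$ and for $t\in B$, the union bound gives the following gains.

| Set | $\{x,y\}$ | $\{x,y,t\}$ | $\{z,y\}$ | $\{z,x,y\}$ | $\{z,y,t\}$ | $\{z,z',y\}$ |
|---|---|---|---|---|---|---|
| Gain at least | $1-2\varepsilon$ | $1-3\varepsilon$ | $1-4\varepsilon$ | $1-3\varepsilon$ | $1-5\varepsilon$ | $-2\varepsilon$ |

No other set changes its winner. The total gain is thus at least
$$1-2\varepsilon+(1-3\varepsilon)|B|+|L|\bigl(2-6\varepsilon+(1-5\varepsilon)|B|-\varepsilon|L|\bigr).$$
The last bracket is nonnegative by hypothesis. Hence the gain is positive, a contradiction. ∎

We finish with the exact 3-wise Condorcet threshold.

**Proposition 12.** *In an election with $n\ge3$ candidates, suppose that $x\ge_\alpha y$ for all $y\ne x$, where $\alpha>\frac{2n-3}{3n-4}$. Then $x$ wins every 3-wise median. This is false for $\alpha=\frac{2n-3}{3n-4}$.*

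These thresholds increase strictly to $2/3$. The smallest threshold valid for all $n$ is therefore $2/3$, and it is attained. This answers [9, Question 1], where the value was confined to $[2/3,3/4]$ by [9, Theorem 25].

*Proof.* Put $\delta=1-\alpha$. Suppose that $y$ immediately precedes $x$ in a ranking, and that $m$ candidates follow $x$. For $S=\{x,y,t\}$ we have
$$p_S(x)-p_S(y)=1-2p_S(y)-p_S(t)\ge1-3\delta.$$
Exchanging $x$ and $y$ thus gains at least $1-2\delta+m(1-3\delta)$. This is positive for all $0\le m\le n-2$ when $\delta<\frac{n-1}{3n-4}$, which proves the first claim.

Now let $\delta=\frac{n-1}{3n-4}<\frac12$, and let $R$ be an ordered set of $n-2$ candidates. Take the votes $y>x>R$, $\ R>x>y$ and $x>y>R$ in proportions $\delta$, $\delta$ and $1-2\delta$. Then $x$ wins each duel with proportion $1-\delta$.

A candidate ranked first in more than half of the votes wins every $k$-wise median [9, Lemma 9]. This applies to $y$ once $x$ is deleted. By Lemma 1, a median that starts with $x$ must therefore continue with $y$. Exchanging them changes the score by $-(1-2\delta)-(n-2)(1-3\delta)=0$. Hence some median does not start with $x$. ∎
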